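# The $SC^1$ Property of Expected Residual Functions with Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling, Qi, Zhou and Caccetta proved that the Fischer–Burmeister expected residual function of a stochastic complementarity problem is $SC^1$ if the random mapping is $SC^1$ and its values, its Jacobian and the Lipschitz constant of its Jacobian have square-integrable local bounds. We show that the bounds on the values and on the Jacobian are unnecessary wherever the expected residual is locally finite. This holds on every symmetric cone. On the nonnegative orthant we also replace the third bound by a weaker growth condition, whose exponents are optimal. In particular, for linear problems with arbitrarily distributed data, the expected residual function is $SC^1$ in the interior of its domain. The proof for symmetric cones rests on inequalities of Markov and Remez type for the squared Fischer–Burmeister function.

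**Keywords:** Stochastic complementarity problems; Expected residual function; $SC^1$ property; Symmetric cone; Markov inequality

## 1 Introduction

Consider a probability space $(\Omega,\mathcal F,\rho)$ and a mapping $F:\Re^n\times\Omega\to\Re^n$ that is measurable in $\omega$ and continuously differentiable in $x$. The associated stochastic complementarity problem is

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0. \tag{1}$$

Usually no single $x$ solves (1) for almost all $\omega$, and Chen and Fukushima [4] proposed to minimize an expected residual instead. With the Fischer–Burmeister (FB) function

$$\phi(a,b)=\sqrt{a^2+b^2}-a-b$$

and $\psi=\phi^2$, this residual is

$$G_{\rm FB}(x)=E\{\Psi(x,\omega)\}\in[0,+\infty],\qquad \Psi(x,\omega)=\sum_{i=1}^n\psi(x_i,F_i(x,\omega)). \tag{2}$$

We write $\operatorname{dom}G_{\rm FB}$ for the set where it is finite, and $L^p$ for $L^p(\Omega,\mathcal F,\rho)$.

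The convergence theory of Newton-type methods for minimizing $G_{\rm FB}$ uses the $SC^1$ property, that is, semismoothness of the gradient. Ling, Qi, Zhou and Caccetta [13] studied this property under two conditions on a neighborhood of a point $\bar x$:

**(A1)** $\|F(x,\omega)\|$ and $\|\nabla_xF(x,\omega)\|$ are bounded, uniformly in $x$, by a function in $L^2$.

**(A2)** $\nabla_xF(\cdot,\omega)$ has a Lipschitz constant $\beta(\omega)$ with $\beta\in L^2$.

Their Theorem 1 gives continuous differentiability of $G_{\rm FB}$ under (A1). It gives the $SC^1$ property at $\bar x$ if, in addition, (A2) holds and each $F_i(\cdot,\omega)$ is almost surely $SC^1$ at $\bar x$. For $F(x,\omega)=M(\omega)x+q(\omega)$, these conditions amount to finite second moments of $M$ and $q$.

Condition (A1) is much stronger than finiteness of $G_{\rm FB}$, because large positive values of $F_i$ cost little in (2). The aim of this paper is to show that local finiteness, which is clearly necessary, can take the place of (A1). We prove the following.

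- If $G_{\rm FB}$ is finite near $\bar x$, then the $SC^1$ theorem of [13] holds without (A1), and with (A2) weakened to $\|\nabla_x^2F_i\|\le\beta+\gamma[F_i]_+^2$, where $\beta\in L^2$ and $\gamma\in L^1$ (Theorem 1). None of the three exponents can be improved (Remark 2).
- For $SC^1$ data satisfying (A2), local finiteness implies the $SC^1$ property on every symmetric cone, even when both complementary mappings are random (Theorem 2). If the hypotheses on the data hold everywhere, then the interior of the domain is convex (Theorem 3).
- For linear problems on a symmetric cone, $G_{\rm FB}$ is $SC^1$ at a point if and only if it is finite near that point (Corollary 1).

The closest earlier result that we know is that of [13]. Expected residual models have since been studied for second-order cones [12] and, with a different complementarity function, for symmetric cones [18]. The $SC^1$ property of $\psi$ itself was proved in [7] for the orthant and in [3] for the second-order cone. Lipschitz continuity of $\phi$ and $\nabla\psi$ on symmetric cones was proved in [11]. Combined with the chain rule, these results bound the second derivative of $\Psi$ by an expression containing $\|\nabla_xF\|^2$, which need not be integrable here. The new step is to bound it by the *values* of $\Psi$ and the curvature of the data. Lemmas 3 and 4 do this for affine data, with constants independent of the data. They are in the spirit of the classical Remez and Markov inequalities for polynomials and their analogues for algebraic functions [16].

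We close this section with some background. Let $\partial f$ denote Clarke's generalized Jacobian [5]. A mapping $f$ that is Lipschitz near $\bar x$ is *semismooth* at $\bar x$ if, for each $h$, the vectors $Qh'$ with $Q\in\partial f(\bar x+th')$ converge as $h'\to h$ and $t\downarrow0$. The limit is then $f'(\bar x;h)$ [15]. Continuously differentiable mappings are semismooth, and semismoothness is preserved by sums, products and compositions [6, Section 7.4]. A function is $SC^1$ at $\bar x$ if it is finite and $C^1$ near $\bar x$ and its gradient is semismooth at $\bar x$.

The next result is standard, and part (ii) is essentially due to Qi, Shapiro and Ling [14].

**Proposition 1** *Let $U$ be an open ball, and let $\Psi:U\times\Omega\to\Re$ be $C^1$ in $x$ and integrable in $\omega$. Put $G=E\{\Psi(\cdot,\omega)\}$ and let $\Lambda\in L^1$.*

*(i) If $\|\nabla_x\Psi(\cdot,\omega)\|\le\Lambda(\omega)$ on $U$ almost surely, then $G$ is $C^1$ on $U$ and $\nabla G=E\{\nabla_x\Psi\}$.*

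*(ii) If, in addition, $\nabla_x\Psi(\cdot,\omega)$ is almost surely $\Lambda(\omega)$-Lipschitz on $U$, then $\nabla G$ is Lipschitz on $U$. It is semismooth at every point where $\nabla_x\Psi(\cdot,\omega)$ is almost surely semismooth.*

*(iii) If, moreover, $\Psi(\cdot,\omega)$ is almost surely $C^2$ on $U$, then so is $G$.*

**Proof.** Part (i) follows by dominated convergence, and the Lipschitz property in (ii) follows by integration.

Let $f_\omega$ be a component of $\nabla_x\Psi(\cdot,\omega)$ and let $g=E\{f_\omega\}$. By [5, Theorem 2.7.2], each $\zeta\in\partial g(x)$ equals $E\{\zeta_\omega\}$ for an integrable selection $\zeta_\omega\in\partial f_\omega(x)$. If $t_k\downarrow0$, $h_k\to h$ and $\zeta_k\in\partial g(\bar x+t_kh_k)$, then dominated convergence gives

$$\zeta_k^Th_k=E\{\zeta_{k,\omega}^Th_k\}\to E\{f_\omega'(\bar x;h)\}.$$

The rows of any element of $\partial(\nabla G)$ are generalized gradients of the components of $\nabla G$, so (ii) follows. In case (iii), the same representation shows that $\partial g$ is single-valued on $U$. Hence $g$ is $C^1$ [5, Section 2.2]. ∎

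Throughout, $C$ denotes a positive constant that may change from line to line and never depends on $\omega$.

## 2 The $SC^1$ Property of $G_{\rm FB}$ on the Orthant

Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. We use the following assumption at $\bar x\in\Re^n$.

**(B1)** There are a neighborhood $\mathcal N$ of $\bar x$ and nonnegative functions $\beta\in L^2$ and $\gamma\in L^1$ with the following property. Almost surely, each $\nabla_xF_i(\cdot,\omega)$ is locally Lipschitz on $\mathcal N$, and

$$\|\nabla_x^2F_i(x,\omega)\|\le\beta(\omega)+\gamma(\omega)[F_i(x,\omega)]_+^2 \tag{3}$$

at every $x\in\mathcal N$ where the Hessian exists.

**Remark 1.** Condition (A2) is the case $\gamma=0$. For another example, let $F_i(x,\omega)=\lambda_i(\omega)f_i(x)$, where $f_i$ is positive and $C^2$ and $\lambda_i$ is any nonnegative random variable. Then $G_{\rm FB}$ is finite. Since $\lambda_i\le1+\lambda_i^2$, (B1) holds with constant $\beta$ and $\gamma$. Both (A1) and (A2) can fail in this example.

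**Theorem 1** *Suppose that (B1) holds at $\bar x$ and that $G_{\rm FB}$ is finite near $\bar x$. Then $G_{\rm FB}$ is $C^1$ near $\bar x$, and its gradient $E\{\nabla_x\Psi\}$ is Lipschitz near $\bar x$. If each $F_i(\cdot,\omega)$ is almost surely $SC^1$ at $\bar x$, then $G_{\rm FB}$ is $SC^1$ at $\bar x$.*

**Proof.** Choose a closed cube $Q$ centered at $\bar x$ and contained in the interior of $\mathcal N\cap\operatorname{dom}G_{\rm FB}$. Choose $r>0$ with $B(\bar x,2r)\subset Q$, and put $U=B(\bar x,r)$.

Fix $i$ and $\omega$, and write $f=F_i(\cdot,\omega)$. The right side of (3) is continuous in $x$, so it bounds the local Lipschitz modulus of $\nabla f$ at every point of $Q$. Hence the restriction $g$ of $f$ to any segment in $Q$, parametrized by arc length, satisfies $|g''|\le\beta+\gamma g_+^2$ almost everywhere.

We first bound $f$ from below. On each maximal subinterval where $g<0$ we have $|g''|\le\beta$. Thus, on a segment $[y,y']\subset Q$,

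$$f_-\le\max\{f_-(y),f_-(y')\}+\beta\|y-y'\|^2/8.$$

By induction on the dimension of the faces of $Q$, the function $f_-$ exceeds its largest value at a vertex by at most $C\beta$. Also $b_-\le|\phi(a,b)|$, because $\sqrt{a^2+b^2}\ge a$. Therefore $f\ge-\kappa$ on $Q$, where

$$\kappa(\omega)=C\Big(1+\beta(\omega)+\sum_{y\text{ vertex of }Q}\Psi(y,\omega)^{1/2}\Big).$$

We have $\kappa\in L^2$, and we may assume that $\kappa\ge1+\beta$.

Next we bound $\nabla f$ by a variant of Glaeser's argument [9]. Let $x\in U$, $v=\|\nabla f(x)\|$ and $m=1+f_+(x)$. We claim that

$$v^2m^{-3}\le C(\kappa^2+\gamma). \tag{4}$$

We may assume that $v>0$. Put $g(t)=f(x-t\nabla f(x)/v)$ for $0\le t\le r$, so that $g'(0)=-v$. If $g'<-v/2$ on $[0,r]$, then $vr/2\le f(x)+\kappa\le\kappa m$. Otherwise let $t_1$ be the first point at which $g'=-v/2$. Then $g$ decreases on $[0,t_1]$, and

$$\frac38v^2\le\int_0^{t_1}|g'||g''|\,dt\le\int_{-\kappa}^{f(x)}(\beta+\gamma y_+^2)\,dy\le\beta\kappa m+\gamma m^3.$$

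In both cases (4) follows.

Now let $a$ range over a bounded interval, let $b\in\Re$, and put $m=1+b_+$. Away from the origin,

$$\begin{gathered}|\psi_a|\le C(1+b_-),\qquad |\psi_b|\le C(1+b_-)m^{-2},\\ |\psi_{aa}|\le C,\qquad|\psi_{ab}|\le Cm^{-2},\qquad|\psi_{bb}|\le Cm^{-3}.\end{gathered} \tag{5}$$

For $b\le1$, this holds because $\psi$ is smooth off the origin and positively homogeneous of degree two. For $b\ge1$, it follows from $|\phi|\le2|a|$, $|\phi_a|\le2$ and, with $z=\sqrt{a^2+b^2}$,

$$\phi_b=-\frac{a^2}{z(z+b)},\qquad\phi_{aa}=\frac{b^2}{z^3},\qquad\phi_{ab}=-\frac{ab}{z^3},\qquad\phi_{bb}=\frac{a^2}{z^3}.$$

At the origin, $\nabla\psi$ vanishes and has a finite Lipschitz modulus.

The gradient of $x\mapsto\psi(x_i,f(x))$ is $\psi_ae_i+\psi_b\nabla f$. By (5), its norm at $x\in U$ is at most $C\kappa(1+vm^{-2})$, and its local Lipschitz modulus is at most

$$C(1+vm^{-2}+v^2m^{-3})+C(1+f_-)m^{-2}(\beta+\gamma f_+^2).$$

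By (4) and $f_-f_+=0$, both quantities are at most $C(\kappa^2+\gamma)$. Summing over $i$, we see that Proposition 1 applies on the convex set $U$ with $\Lambda=C(\kappa^2+\gamma)\in L^1$.

Finally, $\nabla\psi$ is semismooth [7]. Hence $\nabla_x\Psi(\cdot,\omega)$ is semismooth at $\bar x$ whenever all $F_i(\cdot,\omega)$ are $SC^1$ there, and the last assertion follows. ∎

**Remark 2.** The following examples, with $n=1$ and $\bar x=1$, show that the exponents in (B1) are optimal.

(i) Let $\beta\ge0$ be *any* random variable with $E\{\beta^2\}=\infty$. Take a smooth $\chi\ge0$ supported in $[-1,1]$, with $\chi(0)>0$ and $|\chi''|\le1$. Put $\varepsilon_k=4^{-k}$ and $y_k=1+2\varepsilon_k$ for $k\ge1$. Choose $0=t_0<t_1<\cdots$ tending to infinity so that the sets $\Omega_k=\{t_{k-1}\le\beta<t_k\}$ satisfy $E\{\beta^21_{\Omega_k}\}\ge k\varepsilon_k^{-4}$. Define

$$F(x,\omega)=-\beta(\omega)\varepsilon_k^2\,\chi\big((x-y_k)/\varepsilon_k\big),\qquad\omega\in\Omega_k.$$

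Then $|F''|\le\beta$ and $|F'|\le\beta$. The intervals $[y_k-\varepsilon_k,y_k+\varepsilon_k]$ are disjoint, so $F(x,\cdot)$ is bounded for each $x$, and $G_{\rm FB}$ is finite everywhere. But $G_{\rm FB}(y_k)\ge k\chi(0)^2$, so $G_{\rm FB}$ is not even bounded near $1$.

(ii) Let $F(x,\omega)=\lambda(\omega)+\mu(\omega)(x-1)^2$ with $\lambda\ge1$ and $\mu\ge0$. Then $G_{\rm FB}$ is finite everywhere. We claim that it is $SC^1$ at $1$ if and only if $E\{\mu/\lambda^2\}<\infty$. Sufficiency is Theorem 1 with $\beta=0$ and $\gamma=2\mu/\lambda^2$.

For necessity, note that $G_0(x)=E\{\psi(x,\lambda)\}$ is $SC^1$ by Theorem 1. We have $\psi_b>0$ for $a,b>0$, and $\psi_b(1,b)\ge b^{-2}/C$ for $b\ge1$. Thus $G_{\rm FB}-G_0$ is nonnegative near $1$ and vanishes at $1$. By Fatou's lemma,

$$\liminf_{x\to1}\frac{G_{\rm FB}(x)-G_0(x)}{(x-1)^2}\ge C^{-1}E\{\mu/\lambda^2\}.$$

The left side is finite if $\nabla G_{\rm FB}$ is Lipschitz near $1$, which proves the claim.

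Taking $\lambda=1$ shows that $\gamma\in L^1$ cannot be weakened. Taking $\mu=\lambda^p$ with $E\{\lambda^{p-2}\}=\infty$ shows that $[F_i]_+^2$ cannot be replaced by $[F_i]_+^p$ for any $p>2$, even with constant $\gamma$.

## 3 The $SC^1$ Property of $G_{\rm FB}$ on Symmetric Cones

Let $V$ be a Euclidean Jordan algebra of dimension $d$, with product $\circ$, unit $e$ and inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. Let $K$ be its cone of squares and $\preceq$ the order defined by $K$. Orthants, second-order cones, semidefinite cones and their products all arise in this way. Define $\phi:V\times V\to V$ by the same formula as before, and let $\psi=\|\phi\|^2$.

Let $H=(A,F):\Re^n\times\Omega\to V\times V$ be measurable in $\omega$ and $C^1$ in $x$, with derivative $H'$. We consider the problem

$$A(x,\omega)\in K,\quad F(x,\omega)\in K,\quad\langle A(x,\omega),F(x,\omega)\rangle=0,$$

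and put $\Psi=\psi(H)$ and $G_{\rm FB}=E\{\Psi\}$. For $V=\Re^n$ and $A(x,\omega)=x$ we recover (1) and (2). Our assumptions at $\bar x$ are as follows.

**(B2)** For some $\alpha\in L^2$, almost surely $\|H'(x,\omega)-H'(y,\omega)\|\le\alpha(\omega)$ for all $x,y$ in a fixed neighborhood of $\bar x$.

**(B3)** For some $\beta\in L^2$, almost surely $\|H'(x,\omega)-H'(y,\omega)\|\le\beta(\omega)\|x-y\|$ for all $x,y$ in a fixed neighborhood of $\bar x$.

**Remark 3.** Condition (B3) implies (B2). Neither is affected by adding an arbitrary random affine mapping to $H$. For problem (1), (B3) is (A2), while (A1) implies both (B2) and local finiteness. Thus the next theorem contains both assertions of [13, Theorem 1].

**Theorem 2** *Suppose that $G_{\rm FB}$ is finite near $\bar x$.*

*(i) If (B2) holds at $\bar x$, then $G_{\rm FB}$ is $C^1$ near $\bar x$, with gradient $E\{\nabla_x\Psi\}$.*

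*(ii) If (B3) holds at $\bar x$, then this gradient is Lipschitz near $\bar x$. If also $H'(\cdot,\omega)$ is almost surely semismooth at $\bar x$, then $G_{\rm FB}$ is $SC^1$ at $\bar x$.*

The proof needs four lemmas and some standard facts about $V$ [8]. Let $L_uv=u\circ v$ and $P_u=2L_u^2-L_{u^2}$. These operators are self-adjoint, and we also use $\preceq$ for the usual order on such operators. We have $P_uK\subset K$, and $L_u\succeq0$ for $u\in K$. Also $\|u\circ v\|\le\|u\|\|v\|$ and $\pm u\preceq\|u\|e$.

A spectral decomposition $z=\sum_iz_ic_i$ gives the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. On $V_{ij}$, the operators $L_z$ and $P_z$ are multiplication by $(z_i+z_j)/2$ and $z_iz_j$, respectively. Write $u_{ij}=u_{ji}$ for the components of $u$. The Peirce multiplication rules give

$$\|(u\circ v)_{ij}\|\le\sum_k\big(\|u_{ik}\|\|v_{kj}\|+\|v_{ik}\|\|u_{kj}\|\big). \tag{6}$$

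By the Shirshov–Cohn theorem [10, Section 7.2], the subalgebra generated by $e$ and any two elements is isomorphic to a Jordan algebra of self-adjoint operators on a Hilbert space. Order inequalities in two variables can therefore be proved for operators. In particular, the square root is monotone on $K$.

In the lemmas we write $s=a+b$, $z=(a^2+b^2)^{1/2}$ and $\phi=z-s$. Constants depend only on $V$ unless stated otherwise. The Lipschitz assertions of the first lemma are from [11]; we include a proof because we need the last assertion.

**Lemma 1** *The mapping $\phi$ is globally Lipschitz. The function $\psi$ is $C^1$, and $\nabla\psi$ is globally Lipschitz and semismooth. If $z$ is invertible, then $\|L_z^{-1}\phi\|\le C$.*

**Proof.** In this proof let $z=(a^2+b^2+\varepsilon e)^{1/2}$, where $\varepsilon\ge0$ and $z$ is invertible. Comparing eigenvalues on the Peirce spaces gives $L_u^2\preceq L_{u^2}$ for all $u$, and $L_{z^2}\preceq2L_z^2$. Hence $L_a^2+L_b^2\preceq2L_z^2$, so $L_z^{-1}L_a$ and $L_z^{-1}L_b$ have norms at most $\sqrt2$. It follows that

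$$p:=L_z^{-1}(z-s)=e-L_z^{-1}(L_a+L_b)e$$

is bounded. Along a line with unit direction $(a',b')$ we have

$$z\circ z'=a\circ a'+b\circ b',\qquad z\circ z''=a'^2+b'^2-z'^2.$$

Thus $z'$ is bounded, and so is

$$(\|z-s\|^2)''=2\|z'-s'\|^2+2\langle p,a'^2+b'^2-z'^2\rangle.$$

The bounds are uniform in $\varepsilon$. Letting $\varepsilon\downarrow0$ gives the differentiability and Lipschitz assertions. Finally, $\nabla\psi$ is semialgebraic, and locally Lipschitz semialgebraic mappings are semismooth [2]. ∎

**Lemma 2** *(i) Let $\lambda,\mu\ge0$. If $u\succeq0$, $v\succeq-\lambda e$ and $\|u^2-v^2\|\le\mu^2$, then $-\mu e\preceq u-v\preceq(\mu+2\lambda)e$.*

*(ii) If $\|\phi(a,b)\|\le1$, then $a,b\succeq-e$ and $a^4,b^4\preceq C(z^4+z^2)$.*

**Proof.** (i) We have $u^2\preceq(|v|+\mu e)^2$ and $v^2\preceq(u+\mu e)^2$. Take square roots and use $v\preceq|v|\preceq v+2\lambda e$.

(ii) Since $z\succeq|b|\succeq b$, we have $a=z-b-\phi\succeq-e$, and likewise $b\succeq-e$. Put

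$$\delta=a-b,\qquad\delta_\pm=(|\delta|\pm\delta)/2,\qquad\eta=(s-|\delta|)/2,$$

so that $a=\delta_++\eta$ and $b=\delta_-+\eta$. The element $\eta$ is the natural residual, which is known to be comparable to $\phi$ [1, 17]. To see the bound that we need, note that

$$\delta^2=2z^2-s^2=(s+2\phi)^2-2\phi^2,\qquad s+2\phi=z+\phi\succeq-e.$$

Part (i), with $u=|\delta|$ and $v=s+2\phi$, gives $\pm\eta\preceq3e$.

Now regard $a$ and $b$ as operators, and let $\xi$ be a vector. Then $\|a\xi\|,\|b\xi\|\le\|z\xi\|$, and

$$z^2\xi=\delta_+a\xi+\delta_-b\xi+\eta(a\xi+b\xi).$$

The first two terms on the right are orthogonal. Therefore

$$\|a^2\xi\|\le\|\delta_+a\xi\|+3\|z\xi\|\le\|z^2\xi\|+9\|z\xi\|.$$

Squaring gives the inequality for $a^4$, and the one for $b^4$ follows by symmetry. ∎

The idea of the next two lemmas is to compare $\phi$ with a rational mapping. For $a,b\succeq-e$, define

$$\tau=s+3e\succeq e,\qquad\pi=L_\tau^{-1}(a\circ b),\qquad w=\phi+\pi.$$

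Expanding $(s+\phi)^2=z^2=s^2-2a\circ b$ gives

$$\tau\circ w=3\phi-\tfrac12\phi^2. \tag{7}$$

Since $\|L_\tau^{-1}\|\le1$, it follows that

$$\|\phi\|\le1\quad\Longrightarrow\quad\|w\|\le\tfrac72,\quad\|\pi\|\le\tfrac92. \tag{8}$$

If $a$ and $b$ are affine functions of a variable, then Cramer's rule gives $\pi=R/\Delta$, where $\Delta=\det L_\tau>0$. Both $\Delta$ and the $V$-valued function $R$ are polynomials of degree at most $d+1$.

We call $S\subset\Re^n$ *determining* if no nonzero polynomial of degree at most $d+1$ vanishes on $S$. Every set with nonempty interior is determining, and every determining set has a finite determining subset.

**Lemma 3** *Let $S$ be a finite determining set, and let $D$ be a compact subset of the interior of $\operatorname{conv}S$. There is a constant $C$, depending only on $V$, $S$ and $D$, such that*

$$\max_{x\in D}\|\phi(H_0(x))\|\le C\max_{y\in S}\|\phi(H_0(y))\|$$

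*for every affine mapping $H_0=(a,b):\Re^n\to V\times V$.*

**Proof.** By homogeneity, it suffices to bound the left side when $\|\phi\|\le1$ on $S$. By Lemma 2(ii), $a,b\succeq-e$ on $S$, and hence on $\operatorname{conv}S$.

There is $\theta\in(0,1)$ such that $(x-\theta y)/(1-\theta)\in\operatorname{conv}S$ for all $x\in D$ and $y\in S$. For such $x$ and $y$ we have $L_{\tau(x)}\succeq\theta L_{\tau(y)}$, so $\Delta(y)\le\theta^{-d}\Delta(x)$. The maximum over $S$ is a norm on the polynomials of degree at most $d+1$. Thus (8) gives, for $x\in D$,

$$\|R(x)\|\le C\max_{y\in S}\|R(y)\|\le C\max_{y\in S}\Delta(y)\le C\Delta(x).$$

So $\|\pi\|\le C$ on $D$. Moreover,

$$z^2=s^2-2\tau\circ\pi=(s-\pi)^2-\pi^2-6\pi,\qquad s-\pi\succeq-Ce.$$

By Lemma 2(i), $z-(s-\pi)=\phi+\pi$ is bounded on $D$, and hence so is $\phi$. ∎

**Lemma 4** *Let $\xi,\eta\in V\times V$, $g(t)=\psi(\xi+t\eta)$ and $\mu=\max_{|t|\le1}g(t)$. Then*

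$$|g'(0)|\le C\mu,\qquad|g'(t)-g'(0)|\le C\mu|t|\quad\text{for }|t|\le\tfrac12,$$

*where $C$ depends only on $V$.*

**Proof.** Write $\xi+t\eta=(a(t),b(t))$. Assume first that $\mu\le1$ and that $z(0)$ is invertible, so that all the functions defined above are smooth near $t=0$. We will show that

$$|g'(0)|+|g''(0)|\le C. \tag{9}$$

Quantities without an argument are evaluated at $t=0$.

*Step 1: the rational part.* By Lemma 2(ii), $a(t),b(t)\succeq-e$ on $[-1,1]$. Since $L_{\tau(t)}+L_{\tau(-t)}=2L_{\tau(0)}$, we have $0<\Delta(t)\le2^d\Delta(0)$ there. By (8), the polynomials $\Delta(t)/\Delta(0)$ and $R(t)/\Delta(0)$ are bounded by $C$ on $[-1,1]$, so their coefficients are bounded. The first equals $1$ at $t=0$, and the quotient rule gives

$$\|\pi'\|+\|\pi''\|\le C. \tag{10}$$

*Step 2: weighted estimates.* Use the Peirce decomposition of $z=\sum_iz_ic_i$, and put $\sigma_i=1+z_i$. From $s\pm s'\succeq-2e$ and $s\preceq z+e$ we get $\pm s'\preceq3(e+z)$. Applying $P_{(e+z)^{-1/2}}$ to this inequality gives

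$$\|s'_{ij}\|\le C\sqrt{\sigma_i\sigma_j}. \tag{11}$$

Call $u\in V$ *small* if $\|u_{ij}\|\le C/\sqrt{\sigma_i\sigma_j}$ for all $i,j$. By (6) and (11), a small $u$ satisfies

$$\|(s'\circ u)_{ij}\|\le C\Big(\sqrt{\frac{\sigma_i}{\sigma_j}}+\sqrt{\frac{\sigma_j}{\sigma_i}}\Big)=C\,\frac{\sigma_i+\sigma_j}{\sqrt{\sigma_i\sigma_j}}. \tag{12}$$

Put $\nu=3e-\phi=\tau-z$, which is bounded. By (7) and (8), $(e+z)\circ w=w+\tau\circ w-\nu\circ w$ is bounded. Thus $\|w_{ij}\|\le C/(\sigma_i+\sigma_j)$, and $w$ is small.

*Step 3: $w'$ is small.* Differentiating (7) gives $s'\circ w+\tau\circ w'=\nu\circ\phi'$. Since $\phi'=w'-\pi'$, we obtain

$$z\circ w'=-s'\circ w-\nu\circ\pi'. \tag{13}$$

This identity holds for all $t$ near $0$. Fix $i,j$ and put $\zeta=z_i+z_j>0$. If $\zeta\ge1$, then $\sigma_i+\sigma_j\le3\zeta$, and (10), (12) and (13) give $\|w'_{ij}\|\le C/\sqrt{\sigma_i\sigma_j}$.

Suppose that $\zeta<1$, so that $\sigma_i,\sigma_j<2$. Since $w'=z'-s'+\pi'$, by (10) and (11) it suffices to bound $z'_{ij}$. For a unit vector $h\in V_{ij}$,

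$$\tfrac12\zeta\langle z',h\rangle=\langle a\circ a',h\rangle+\langle b\circ b',h\rangle. \tag{14}$$

Let $c=c_i+c_j$ if $i\ne j$, and $c=c_i$ if $i=j$. Then $\pm h\preceq c$. Also $\pm a'\preceq a+e$, because $a(\pm1)\succeq-e$. So $h$ is a difference of two elements $(c\pm h)/2$ lying between $0$ and $c$, and $a'$ is a difference of two elements $(a+e\pm a')/2$ lying between $0$ and $a+e$.

Let $0\preceq u\preceq a+e$ and $0\preceq v\preceq c$. For every real $\lambda$,

$$0\le\langle P_{a+\lambda e}u,v\rangle=\langle P_au,v\rangle+2\lambda\langle a\circ u,v\rangle+\lambda^2\langle u,v\rangle.$$

Consequently

$$\langle a\circ u,v\rangle^2\le\langle P_au,v\rangle\langle u,v\rangle\le\langle a^3+a^2,c\rangle\langle a+e,c\rangle.$$

Here $\langle a+e,c\rangle\le\langle z+e,c\rangle\le3$. By Lemma 2(ii),

$$a^3+a^2\preceq\tfrac12(a^4+3a^2)\preceq C(z^4+z^2),$$

so $\langle a^3+a^2,c\rangle\le C\zeta^2$. Therefore $|\langle a\circ a',h\rangle|\le C\zeta$, and the same holds for $b$. Now (14) gives $\|z'_{ij}\|\le C$.

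We have shown that $w'$ is small. In particular, $\phi'=w'-\pi'$ and $g'(0)=2\langle\phi,\phi'\rangle$ are bounded.

*Step 4: the second derivative.* Differentiate (13), using $z'=s'+\phi'$ and $\nu'=-\phi'$. This gives

$$z\circ w''=-2s'\circ w'-\phi'^2-\nu\circ\pi''.$$

Let $p=L_z^{-1}\phi$. Then $\langle\phi,w''\rangle=\langle p,z\circ w''\rangle$, and hence

$$\tfrac12g''(0)=\|\phi'\|^2-\langle\phi,\pi''\rangle-\langle p,\phi'^2+\nu\circ\pi''\rangle-2\langle p,s'\circ w'\rangle.$$

The first three terms are bounded by Step 3, (10) and Lemma 1. Since $(e+z)\circ p=p+\phi$ is bounded, we have $\|p_{ij}\|\le C/(\sigma_i+\sigma_j)$. So (12), with $u=w'$, bounds the last term. This proves (9).

*Step 5: the general case.* By homogeneity, $|g'(0)|+|g''(0)|\le C\mu$ whenever $z(0)$ is invertible. Applying this to the point $\xi+t\eta$ and the direction $\eta/2$ gives $|g''(t)|\le C\mu$ whenever $|t|\le1/2$ and $z(t)$ is invertible.

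If $z(0)$ is invertible, then $\det(a(t)^2+b(t)^2)$ is a nonzero polynomial, so only finitely many $t$ are excluded. Since $g'$ is continuous, the lemma follows for such $\xi$. These $\xi$ are dense, and continuity of $\psi$ and $\nabla\psi$ gives the lemma for all $\xi$. ∎

**Proof of Theorem 2.** Let $\mathcal N$ be an open ball about $\bar x$ on which $G_{\rm FB}$ is finite and the relevant assumption holds. Under (B3), take $\alpha=\beta\operatorname{diam}\mathcal N$. Choose a finite determining set $S\subset\mathcal N$ and $r>0$ such that the closed ball $D$ of radius $2r$ about $\bar x$ lies in the interior of $\operatorname{conv}S$. Put $U=B(\bar x,r)$ and

$$\kappa(\omega)=\alpha(\omega)+\sum_{y\in S}\Psi(y,\omega)^{1/2}.$$

Then $\kappa\in L^2$. We fix $\omega$ and omit it from the notation.

The linearization $H_0$ of $H$ at $\bar x$ satisfies $\|H-H_0\|\le C\alpha$ on $\mathcal N$. Lemma 3 and the Lipschitz continuity of $\phi$ therefore give

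$$\|\phi(H(x))\|\le C\kappa,\qquad x\in D. \tag{15}$$

Let $x\in U$, $\|h\|=1$ and $\ell(t)=H(x)+tH'(x)h$. For $|t|\le r$ we have $\|\ell(t)-H(x+th)\|\le r\alpha$, so $\psi(\ell(t))\le C\kappa^2$ by (15). Lemma 4, with $\xi=H(x)$ and $\eta=rH'(x)h$, gives

$$|\langle\nabla\Psi(x),h\rangle|\le C\kappa^2.$$

Part (i) now follows from Proposition 1(i).

Under (B3), write

$$\begin{aligned}\langle\nabla\Psi(x+th)-\nabla\Psi(x),h\rangle={}&\langle\nabla\psi(\ell(t))-\nabla\psi(\ell(0)),H'(x)h\rangle\\&+\langle\nabla\psi(H(x+th))-\nabla\psi(\ell(t)),H'(x)h\rangle\\&+\langle\nabla\psi(H(x+th)),(H'(x+th)-H'(x))h\rangle.\end{aligned}$$

For $|t|\le r/2$, the first term is at most $C\kappa^2|t|$ in absolute value, by Lemma 4. For fixed $\omega$ and $x$, the second is $O(t^2)$, by Lemma 1. Since $\phi$ is Lipschitz, $\|\nabla\psi\|\le C\|\phi\|$. So (15) bounds the third term by $C\kappa\beta|t|\le C\kappa^2|t|$.

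The mapping $\nabla\Psi$ is locally Lipschitz, so it is differentiable almost everywhere, and its derivative is symmetric. Dividing by $t$ and letting $t\to0$, we obtain $\|\nabla^2\Psi\|\le C\kappa^2$ almost everywhere on $U$. Hence $\nabla\Psi$ is $C\kappa^2$-Lipschitz on $U$.

If $H'$ is semismooth at $\bar x$, then so is $\nabla\Psi=(H')^*\nabla\psi(H)$, by Lemma 1. Proposition 1(ii), with $\Lambda=C\kappa^2$, completes the proof. ∎

Lemma 3 also yields a global version, in which finiteness has to be checked only at finitely many points.

**Theorem 3** *Suppose that (B3) holds at every point and that $H'(\cdot,\omega)$ is almost surely semismooth. If $G_{\rm FB}$ is finite on a determining set $S$, then it is finite and $SC^1$ in the interior of $\operatorname{conv}S$. In particular, the interior of $\operatorname{dom}G_{\rm FB}$ is convex, and $G_{\rm FB}$ is $SC^1$ there.*

**Proof.** Let $\bar x$ be an interior point of $\operatorname{conv}S$. After passing to a subset, we may assume that $S$ is finite, is still determining, and still has $\bar x$ in the interior of its convex hull. By a finite covering, $H'(\cdot,\omega)$ has a Lipschitz constant in $L^2$ on $\operatorname{conv}S$. The derivation of (15) then shows that $G_{\rm FB}$ is finite near $\bar x$, and Theorem 2 applies. For the last assertion, take $S=\operatorname{dom}G_{\rm FB}$ when this set has nonempty interior. ∎

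For linear problems we obtain a necessary and sufficient condition.

**Corollary 1** *Let $H(\cdot,\omega)$ be affine, with arbitrarily distributed coefficients. Then $G_{\rm FB}$ is $SC^1$ at $\bar x$ if and only if it is finite near $\bar x$.*

*Suppose further that $x$ ranges over $V$ and $H(x,\omega)=(x,M(\omega)x+q(\omega))$. Then these properties hold if and only if*

$$E\{\operatorname{dist}(M(\omega)y+q(\omega),K)^2\}<\infty \tag{16}$$

*at the vertices $y$ of some simplex containing $\bar x$ in its interior. If they hold and $\bar x$ is invertible, for example if $\bar x\in\operatorname{int}K$, then $G_{\rm FB}$ is $C^2$ near $\bar x$.*

**Proof.** The first assertion is Theorem 2 with $\beta=0$. Next, $\|\phi(0,b)\|=2\operatorname{dist}(b,K)$ and $\phi$ is Lipschitz, so $G_{\rm FB}(y)<\infty$ is equivalent to (16). The left side of (16) is convex in $y$, which gives the second assertion.

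If $x$ is invertible, then $x^2+b^2\in\operatorname{int}K$ for every $b$. Hence every $\Psi(\cdot,\omega)$ is smooth on a fixed ball about an invertible $\bar x$. Apply Proposition 1(iii) with the function $\Lambda$ from the proof of Theorem 2. ∎

**Remark 4.** (i) Let $n=1$ and $F(x,\omega)=\omega x+\omega^2$, where $\omega$ is any real random variable. Since $F\ge-x^2/4$, Corollary 1 shows that $G_{\rm FB}$ is $SC^1$ on all of $\Re$, even if $M$ and $q$ have no finite moment of positive order.

(ii) The restriction to interior points of the domain is necessary. Let $F(x,\omega)=\omega x-1$, with $\omega\ge0$ and $E\{\omega\}=\infty$. Then $\operatorname{dom}G_{\rm FB}=[0,\infty)$. For $0\le x\le1$ we have $\Psi(x,\omega)\le4=\Psi(0,\omega)$, and $\nabla_x\Psi(0,\omega)=-4(1+2\omega)$. By Fatou's lemma, $(G_{\rm FB}(0)-G_{\rm FB}(x))/x\to\infty$ as $x\downarrow0$. So $G_{\rm FB}$ is not Lipschitz near $0$, even relative to its domain.
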